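# An Iterative Method with Worst-Case Optimal Residuals for a Countable Family of Nonexpansive Mappings with a Common Fixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{S_n\}$ be nonexpansive mappings in a Hilbert space with a common fixed point within distance $D$ of the starting point, and let $v_n$ bound the change from $S_n$ to $S_{n+1}$. For every sequence $\{v_n\}$ we determine, up to constant factors, the worst-case residual sequences $\|x_n-S_nx_n\|$ in infinite dimension. The result covers all deterministic methods that make a bounded number of evaluations of $S_1,\dots,S_n$ at step $n$. One restarted Halpern scheme, which knows neither $D$ nor $\{v_n\}$, is optimal in this sense for all monotone criteria at once. If $\sum v_n<\infty$, its residuals are summable to the power $3/2$, and no method in this class guarantees a smaller power. Its mean residual over $N$ steps is then $O(N^{-2/3})$, while the schemes of Aoyama et al. and of Wangkeeree, with preassigned parameters, cannot guarantee an order better than $N^{-1/2}$. Under their hypotheses on $\{S_n\}$, the scheme converges strongly. We also give versions for $L^q$, $2\le q<\infty$, and for variational inequalities with an inverse-strongly monotone mapping.

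2020 Mathematics Subject Classification: 47H09, 47J25, 65J15, 68Q25

Key words and phrases: Nonexpansive mapping, countable family, Halpern iteration, oracle complexity, variational inequality, strong convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. A mapping $S:C\to C$ is nonexpansive if $\|Sx-Sy\|\le\|x-y\|$ for $x,y\in C$, and $F(S)$ stands for its fixed point set. For $B:C\to H$, we write $VI(B,C)$ for the set of $x\in C$ with $\langle Bx,y-x\rangle\ge0$ for all $y\in C$. We call $B$ $\alpha$-inverse-strongly monotone, where $\alpha>0$, if
$$\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2,\qquad x,y\in C.$$

Aoyama, Kimura, Takahashi and Toyoda [2] extended the iteration of Halpern [9] to a sequence $\{S_n\}$ of nonexpansive mappings with a common fixed point:
$$x_1=u\in C,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)S_nx_n.\tag{1.1}$$
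For suitable $\alpha_n$, they obtained strong convergence under the hypotheses
$$\sum_{n=1}^\infty\sup_{x\in E}\|S_{n+1}x-S_nx\|<\infty\quad\text{for every bounded }E\subset C,\tag{1.2}$$
$$F(S)=\bigcap_{n=1}^\infty F(S_n),\quad\text{where }Sx=\lim_{n\to\infty}S_nx.\tag{1.3}$$
Wangkeeree [20] combined (1.1) with the methods of Marino and Xu [14] and of Yao and Yao [22]:
$$\begin{cases}y_n=P_C(x_n-\lambda_nBx_n),\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)S_nP_C(y_n-\lambda_nBy_n).\end{cases}\tag{1.4}$$
Here $B$ is $\alpha$-inverse-strongly monotone, $f$ is a contraction and $A$ is a strongly positive bounded linear operator. Suppose that $F=\bigcap_nF(S_n)\cap VI(B,C)$ is nonempty. Under (1.2), (1.3) and conditions on the parameters, the sequence (1.4) converges strongly to the point $z\in F$ with
$$\langle(A-\gamma f)z,x-z\rangle\ge0,\qquad x\in F.\tag{1.5}$$

These theorems do not say how fast the residual $r_n=\|x_n-S_nx_n\|$ can decay. Two extreme cases are understood. Let $D$ bound the distance from $u$ to a common fixed point. For an arbitrary family, Mann's iteration $x_{n+1}=(x_n+S_nx_n)/2$ gives $\sum r_n^2\le4D^2$. For a single mapping, Sabach and Shtern [18] and Lieder [12] showed that Halpern's iteration gives $r_n=O(D/n)$. This order is optimal by Park and Ryu [17], and a method of Boţ and Nguyen [5] gives $\sum nr_n^2<\infty$.

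For varying mappings, Cheval [6] gave rates of metastability, and Sulaver [19] gave rates under an error bound. Hadiji, Sachs and Guzmán [8] studied the tracking of moving solutions under contractivity or strong monotonicity. We know of no result that gives the best possible residuals between the two extremes, even under (1.2).

In this paper we solve this problem for every prescribed sequence of bounds $v_n$ on $S_{n+1}-S_n$. We describe an explicit set of sequences, depending only on $D$ and $\{v_n\}$, with two properties:

1. The residuals of a parameter-free scheme always lie below a constant multiple of one of these sequences (Theorem 3.1).
2. In infinite dimension, every deterministic method with boundedly many evaluations of $S_1,\dots,S_n$ at step $n$ can be held above a constant multiple of any one of them, at all steps simultaneously (Theorem 3.2).

When $V=\sum v_n$ is finite, this yields
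$$\sum_{n=1}^\infty\|x_n-S_nx_n\|^{3/2}\le\text{const}\cdot D\sqrt{D+V},$$
with the best possible exponent. The schemes (1.1) and (1.4) with preassigned parameters do not satisfy such a bound (Proposition 3.1). Under the hypotheses of [20], a variant of our scheme converges strongly to the solution of (1.5), with an arbitrarily slowly growing factor in the residual bound (Theorem 3.4).

Several ingredients have earlier sources. The weights $2/(j+2)$ and the estimate of successive differences follow [18]. Restarted Halpern iterations for a fixed operator appear in [7, 13, 17], and restarts under a variation budget appear in stochastic optimization [4]. Our passage to strong convergence is related to Haugazeau's method [3] and to adaptive anchoring [10]. The lower bound uses the resisting oracle technique [15] and, like [17], a shift operator.

## 2. Preliminaries

**Lemma 2.1.** [16] *Let $S:C\to C$ be nonexpansive. If $\{x_n\}\subset C$ converges weakly to $x$ and $x_n-Sx_n\to0$, then $x\in F(S)$.*

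**Lemma 2.2.** [11] *Let $s_n,g_n\ge0$ and $\gamma_n\in(0,1)$, with $\sum\gamma_n=\infty$. Suppose that*
$$s_{n+1}\le(1-\gamma_n)s_n+\gamma_nt_n,\qquad s_{n+1}\le s_n-g_n+o(1),$$
*and that $\limsup_it_{n_i}\le0$ along every subsequence with $g_{n_i}\to0$. Then $s_n\to0$.*

A family $\{S_n\}$ with a common fixed point satisfies *condition (Z)* (see [1]) if every bounded sequence $\{x_n\}\subset C$ with $x_n-S_nx_n\to0$ has all its weak cluster points in $\bigcap_nF(S_n)$. The condition also applies along subsequences, since the missing terms can be filled with a common fixed point. By Lemma 2.1, it follows from (1.2) and (1.3).

In the rest of this section, $C$ is a closed convex subset of a Banach space $X$ such that, for some $q\in[2,\infty)$ and $c_0\in(0,1]$,
$$\|\theta x+(1-\theta)y\|^q\le\theta\|x\|^q+(1-\theta)\|y\|^q-c_0\theta(1-\theta)\|x-y\|^q\tag{2.1}$$
for all $x,y\in X$ and $\theta\in[0,1]$. In a Hilbert space we take $q=2$ and $c_0=1$. In $L^q$, Clarkson's inequality and convexity give (2.1) with $c_0=2^{1-q}$.

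Fix $u\in C$, $D>0$ and a nonnegative sequence $v=\{v_n\}_{n\ge1}$. We always put $v_0=D$.

**Definition 2.1.** Nonexpansive mappings $S_n:C\to C$ form a *$(D,v)$-family* if they have a common fixed point $p$ with $\|u-p\|\le D$ and
$$\|S_{n+1}x-S_nx\|\le v_n\qquad(n\ge1,\ x\in C,\ \|x-p\|\le D).\tag{2.2}$$

Inequality (2.2) always holds with $v_n=2D$. Under (1.2), it holds with a summable $v$.

**Definition 2.2.** Let $\kappa$ be a positive integer. At step $n$, a *$\kappa$-method* asks for at most $\kappa$ values $S_iy$, with $i\le n$ and $y\in C$, and then outputs $x_n\in C$. Each query and each output is an arbitrary deterministic function of $C,u,D,v$ and all previous answers. The *residuals* of the method are $r_n=\|x_n-S_nx_n\|$.

**Definition 2.3.** A *ramp* consists of integers $1\le s\le t$ and a nondecreasing sequence $\{a(n)\}_{n\ge0}$ such that $a(n)=0$ for $n<s$ and $a(n)=h>0$ for $n\ge t$. Its height is $h$ and its length is $\ell=t-s+1$. For an at most countable collection of ramps, we define the *cost*, the *rise* at $n\ge0$ and the *envelope*, respectively, by
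$$\Big(\sum_k(\ell_kh_k)^q\Big)^{1/q},\qquad\Delta_n=\sum_k\big(a_k(n+1)-a_k(n)\big),\qquad\rho_n=\sup\{a_k(n):t_k\ge n\},$$
where $\sup\emptyset=0$. We denote by $\mathcal E_q(D,v)$ the set of envelopes of collections with cost at most $D$ and with $\Delta_n\le v_n$ for all $n\ge0$.

A ramp represents a residual that is switched on by changes in the mappings. Keeping it at height $h$ for $\ell$ steps will require a component of size about $\ell h$ in the fixed point.

**Lemma 2.3.** *Let $1\le\omega\le q$, $\theta=\omega/(q+\omega-1)$ and $\nu=(2q-1)\theta$. The envelope of a collection of cost at most $D$ satisfies*
$$\sum_n\rho_n^q\le D^q,\qquad\sum_n\rho_n^\nu\le D^{q\theta}\Big(\sum_{n\ge0}\Delta_n^\omega\Big)^{1-\theta}.$$

*Proof.* For every $e>0$ we have $\sum_n\rho_n^e\le\sum_k\ell_kh_k^e$. Taking $e=q$ gives the first inequality. Since $h_k$ is a sum of $\ell_k$ increments of $a_k$,
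$$\sum_k\ell_k^{1-\omega}h_k^\omega\le\sum_k\sum_{n\ge0}\big(a_k(n+1)-a_k(n)\big)^\omega\le\sum_{n\ge0}\Delta_n^\omega.$$
Now apply Hölder's inequality to $\ell_kh_k^\nu=(\ell_kh_k)^{q\theta}(\ell_k^{1-\omega}h_k^\omega)^{1-\theta}$. ∎

We next describe the basic iteration, called a *run*. It starts at a time $\sigma\ge1$ from a point $y_\sigma\in C$ and is divided into *epochs*, the first of which begins at $\sigma$. An epoch that begins at time $s$ has the *level* $\varepsilon=\|y_s-S_sy_s\|$ and generates
$$y_{s+j}=\frac2{j+2}\,y_s+\frac j{j+2}\,S_{s+j-1}y_{s+j-1},\qquad j=1,\dots,L.\tag{2.3}$$
Put
$$r_n=\|y_n-S_ny_n\|,\qquad\xi_i=S_{s+i}y_{s+i}-y_s,\qquad M_j=\max_{0\le i<j}\|\xi_i\|.$$
The length $L$ is the least $j\ge1$ for which
$$r_{s+j}\le\frac\varepsilon2\qquad\text{or}\qquad r_{s+j}\ge4\varepsilon\qquad\text{or}\qquad M_j\le\frac{(j+1)\varepsilon}{16}.\tag{2.4}$$
The epoch occupies the times $s,\dots,s+L-1$, and the next one begins at $s+L$. Thus a run evaluates $S_n$ once at time $n$. We also record the numbers
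$$\delta_0=0,\qquad\delta_j=\frac j{j+2}\,\delta_{j-1}+\frac{2j}{(j+2)^2}\|\xi_{j-1}\|^q,\tag{2.5}$$
and we put $\eta=\big(6(q+2)16^{q+3}\big)^{-1}$.

**Lemma 2.4.** *Let $S_n:C\to C$ be nonexpansive mappings with a common fixed point, and consider an epoch as above.*

(a) *The length $L$ is finite. For $1\le j\le L$ and every common fixed point $p$,*
$$r_{s+j-1}\le4\varepsilon,\qquad\|y_{s+j}-y_{s+j-1}\|\le12\varepsilon,$$
$$\|y_{s+j}-p\|^q\le\|y_s-p\|^q-c_0\delta_j,\qquad\delta_j\ge\eta(j\varepsilon)^q.$$

(b) *Suppose that (2.2) holds for a common fixed point $p$ with $\|y_s-p\|\le D$. If the next level $\varepsilon'=r_{s+L}$ exceeds $\varepsilon/2$, there is an interval of integers $J\subset[s,s+L-1]$, ending at $s+L-1$, such that*
$$\varepsilon'\le6\sum_{n\in J}v_n,\qquad(|J|-1)\varepsilon'\le36L\varepsilon.$$

*Proof.* (a) If $\varepsilon=0$, then $L=1$ and $y_{s+1}=y_s$, and the assertions are clear. Let $\varepsilon>0$.

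The first inequality follows from (2.4). Since $y_{s+i}-y_s=\frac i{i+2}\xi_{i-1}$, we have
$$\|\xi_i\|\le\|\xi_{i-1}\|+4\varepsilon\quad(1\le i<L),\qquad\|\xi_i\|\le4\varepsilon(i+1)\quad(0\le i<L).\tag{2.6}$$
Hence $\|y_{s+j}-y_{s+j-1}\|\le r_{s+j-1}+2\|\xi_{j-1}\|/(j+2)\le12\varepsilon$. The third inequality follows by induction from (2.1), (2.3) and $\|S_ny-p\|\le\|y-p\|$.

For the fourth, (2.5) gives $(j+1)(j+2)\delta_j\ge j(j+1)\delta_{j-1}+j\|\xi_{j-1}\|^q$. Summing and using (2.6), we get
$$6j^2\delta_j\ge\sum_{i<j}(i+1)\|\xi_i\|^q\ge\frac1{4\varepsilon}\sum_{i<j}\|\xi_i\|^{q+1}.$$
Choose $i<j$ with $\|\xi_i\|=M_j$. By (2.6), $\|\xi_{i-m}\|\ge M_j-4\varepsilon m$ for $0\le m\le i$, and $M_j-4\varepsilon m\le0$ for $m>i$. Comparison with an integral gives
$$6j^2\delta_j\ge\frac1{4\varepsilon}\sum_{m\ge0}(M_j-4\varepsilon m)_+^{q+1}\ge\frac{M_j^{q+2}}{16(q+2)\varepsilon^2}.$$
Moreover $M_j\ge j\varepsilon/16$, because $M_1=\varepsilon$ and, for $j\ge2$, the third test in (2.4) failed at $j-1$. Thus $\delta_j\ge\eta(j\varepsilon)^q$. Since $c_0\delta_j\le\|y_s-p\|^q$, the epoch is finite.

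(b) By (a), inequality (2.2) applies at $y_s,\dots,y_{s+L}$. Put $W=\sum_{n=s}^{s+L-1}v_n$, $t_0=0$ and $t_j=\|\xi_j-\xi_{j-1}\|$. From (2.3),
$$t_j\le\|y_{s+j}-y_{s+j-1}\|+v_{s+j-1}\le\frac{j-1}{j+1}\,t_{j-1}+\frac{2\|\xi_{j-1}\|}{(j+1)(j+2)}+v_{s+j-1}.$$
Multiplying by $j(j+1)$ and summing over $1\le j\le L$ gives $t_L\le2M_L/(L+1)+W$. Therefore
$$\varepsilon'=\Big\|\xi_L-\frac L{L+2}\xi_{L-1}\Big\|\le\frac{4M_L}{L+1}+W.\tag{2.7}$$

The first test in (2.4) fails at $L$ by assumption. If the third holds, then (2.7) gives $\varepsilon'\le\varepsilon/4+W\le\varepsilon'/2+W$. Suppose that the second holds. For $1\le i<L$,
$$\|\xi_i\|\le\|y_{s+i}-y_s\|+\|S_{s+i}y_s-y_s\|\le\frac i{i+2}\|\xi_{i-1}\|+\varepsilon+W.$$
By induction, $\|\xi_i\|\le(i+3)(\varepsilon+W)/3$. Then (2.7) gives $\varepsilon'\le2\varepsilon+3W\le\varepsilon'/2+3W$. In both cases $\varepsilon'\le6W$.

If $\varepsilon'\le36\varepsilon$, we take $J$ to be the whole epoch. Otherwise, by (a),
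$$\varepsilon'\le r_{s+L-1}+2\|y_{s+L}-y_{s+L-1}\|+v_{s+L-1}\le28\varepsilon+v_{s+L-1}\le\tfrac79\varepsilon'+v_{s+L-1},$$
and we take $J=\{s+L-1\}$. ∎

Follow a run over the times $[\sigma,\tau)$, where $\tau\le\infty$, cutting off the last epoch if necessary. Let $I_k$, $L_k$ and $\varepsilon_k$ be the epochs, their lengths and their levels. The *gain* $g$ of the run is the sum, over these epochs, of their numbers $\delta_{L_k}$. By Lemma 2.4(a), for every common fixed point $p$, the run stays within distance $\|y_\sigma-p\|$ of $p$ and
$$\eta\sum_k(L_k\varepsilon_k)^q\le g,\qquad\|y_\tau-p\|^q+c_0g\le\|y_\sigma-p\|^q.\tag{2.8}$$
The term containing $y_\tau$ is omitted if $\tau=\infty$. Put $K_1=144\,\eta^{-1/q}$.

**Lemma 2.5.** *Suppose that (2.2) holds for a common fixed point $p$ with $\|y_\sigma-p\|\le D$. Then there is a collection of ramps of cost at most $K_1g^{1/q}$ such that*

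(i) *$r_n\le4\rho_n$ for all $n\in[\sigma,\tau)$ with $n\ge2\sigma-2$;*

(ii) *$\Delta_n\le12v_n$ for $n\in[\sigma,\tau)$, and $\Delta_n=0$ for all other $n\ge1$;*

(iii) *$\Delta_0\le2K_1g^{1/q}/\sigma$.*

*Proof.* Put $d_k=L_k\varepsilon_k$ and $t_k=\max I_k$. For each $k$ with $\varepsilon_k>0$ and $t_k\ge2\sigma-2$, we construct a ramp that ends at $t_k$ and equals $\varepsilon_k$ on $I_k$. Then (i) follows from Lemma 2.4(a).

Let $j=j(k)\le k$ be the least index such that $\varepsilon_{i+1}\le\varepsilon_i/2$ for all $j\le i<k$. Thus $\varepsilon_k\le2^{i-k}\varepsilon_i$ for $j\le i\le k$.

If $j=1$, take $s_k=1$ and $a_k(n)=\varepsilon_k$ for $n\ge1$. Since $t_k\ge2\sigma-2$,
$$\ell_k=t_k\le2(t_k-\sigma+1)=2(L_1+\dots+L_k).$$
If $j>1$, then $\varepsilon_j>\varepsilon_{j-1}/2$. Let $J\subset I_{j-1}$ be the interval from Lemma 2.4(b), and take
$$s_k=1+\min J,\qquad a_k(n)=\varepsilon_k\,\frac{\sum_{i\in J,\ i<n}v_i}{\sum_{i\in J}v_i}.$$
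Here $\ell_k=|J|-1+L_j+\dots+L_k$ and $(|J|-1)\varepsilon_k\le36\cdot2^{j-k}d_{j-1}$. In both cases,
$$\ell_k\varepsilon_k\le72\sum_{i\le k}2^{i-k}d_i.$$
Young's convolution inequality and (2.8) bound the cost by $144(\sum d_k^q)^{1/q}\le K_1g^{1/q}$.

A ramp can rise at $n\ge1$ only if $j(k)>1$ and $n\in I_{j(k)-1}$, so $n$ determines $j=j(k)$. Each such ramp rises by at most $6\cdot2^{j-k}v_n$. Summing over $k\ge j$ proves (ii).

Only ramps with $j(k)=1$ contribute to $\Delta_0$. Each has length at least $\sigma$, hence height at most $K_1g^{1/q}/\sigma$. Each of their heights is at most half the preceding one, which proves (iii). ∎

The last lemma supplies the mappings for the lower bound. Let $L\ge2$ and $h>0$. On $\mathbb R^{2L}$, let $U(x_1,\dots,x_{2L})=(x_{2L},x_1,\dots,x_{2L-1})$, and let $w$ be the unit vector whose first $L$ coordinates equal $L^{-1/2}$. For $0\le a\le h$, define
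$$R_ax=U\big(x+\chi_a(3Lh-\langle w,x\rangle)\,w\big),\qquad\chi_a(t)=\max\{-a,\min\{t,a\}\}.$$
Put $E_0=\{0\}$ and $E_i=\operatorname{span}\{Uw,\dots,U^iw\}$. For $i<L$ we have $\dim E_i=i$, since the last nonzero coordinate of $U^iw$ has index $L+i$.

**Lemma 2.6.** (a) *Each $R_a$ is nonexpansive, $R_0=U$, and $\|R_ax-R_{a'}x\|\le|a-a'|$.*

(b) *Each $R_a$ fixes $p=3h\sqrt L\,(1,\dots,1)$, whose norm is $3\sqrt2\,Lh$. If $a>0$, there is no other fixed point.*

(c) *$R_a(E_{i-1})\subset E_i$ for $i\ge1$, and $\|x-R_ax\|\ge a/\sqrt2$ for all $x\in E_{L-1}$.*

*Proof.* The function $t\mapsto t+\chi_a(3Lh-t)$ is 1-Lipschitz, $|\chi_a-\chi_{a'}|\le|a-a'|$, and $U$ is an isometry. This gives (a).

Write $t=\chi_a(3Lh-\langle w,x\rangle)$, so that $x-R_ax=x-Ux-tUw$. The coordinates of this vector add up to $-t\sqrt L$, whence
$$\|x-R_ax\|\ge|t|/\sqrt2.\tag{2.9}$$
So $x$ is fixed exactly when $t=0$ and $x=Ux$. This gives (b).

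The inclusion in (c) is immediate. Let $x\in E_{L-1}$. If $|t|=a$, we use (2.9). If $|t|<a$, then $\langle w,x\rangle=3Lh-t\ge2Lh$. Since $x_{2L}=0$, we have $x_i=\sum_{m\le i}(x-Ux)_m$, and so $|x_i|\le\sqrt L\|x-Ux\|$ for $i\le L$. It follows that
$$2Lh\le\langle w,x\rangle\le L\|x-Ux\|\le L(\|x-R_ax\|+h).$$
Hence $\|x-R_ax\|\ge h\ge a$. ∎

## 3. Main results

Our scheme in a Hilbert space uses overlapping runs. For $m\ge0$, run $m$ starts at time $2^m$ from a point $u_m$ and is followed over $[2^m,2^{m+2})$. Let $g_m$ be its gain and $e_m$ its point at time $2^{m+2}$. The output sequence is
$$x_1=u,\qquad x_n=\text{the point of run }m\text{ at time }n\quad(2^{m+1}\le n<2^{m+2}).\tag{3.1}$$
At most two runs are active at any time, so step $n$ needs at most two evaluations of $S_n$.

**Theorem 3.1.** *Let $C$ be a closed convex subset of a real Hilbert space, let $u\in C$, and let $S_n:C\to C$ be nonexpansive mappings with $F:=\bigcap_nF(S_n)\ne\emptyset$. Define $\{x_n\}$ by (3.1), with $u_0=u_1=u$, $b_0=b_1=0$ and*
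$$\begin{cases}\tau_m=\min\Big\{1,\ \dfrac12+\dfrac{b_m+g_m}{2\|e_m-u\|^2}\Big\}\qquad(\tau_m=1\text{ if }e_m=u),\\[2mm] u_{m+2}=u+\tau_m(e_m-u),\\[1mm] b_{m+2}=\tau_m(b_m+g_m)+\tau_m(1-\tau_m)\|e_m-u\|^2.\end{cases}\tag{3.2}$$

(i) *If $\{S_n\}$ is a $(D,v)$-family, there is $\rho\in\mathcal E_2(D,v)$ such that $\|x_n-S_nx_n\|\le K\rho_n$ for all $n$, where $K$ is an absolute constant.*

(ii) *If $\{S_n\}$ satisfies (Z), in particular if (1.2) and (1.3) hold, then $\{x_n\}$ converges strongly to $P_Fu$.*

*Proof.* Put
$$\varphi_m(\tau)=\tau(b_m+g_m)+\tau(1-\tau)\|e_m-u\|^2.$$
The number $\tau_m$ maximizes $\varphi_m$ on $[0,1]$. Hence $b_{m+2}\ge\varphi_m(1)=b_m+g_m$. We first show that
$$\|u_m-p\|^2\le\|u-p\|^2-b_m,\qquad p\in F.\tag{3.3}$$
This is clear for $m=0,1$. If it holds for $m$, then (2.8) gives $\|e_m-p\|^2\le\|u-p\|^2-b_m-g_m$. By (2.1), we get $\|u_{m+2}-p\|^2\le\|u-p\|^2-\varphi_m(\tau_m)$, as required.

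Let $z=P_Fu$ and $d=\|u-z\|$. By (3.3), $b_m\le d^2$. Considering even and odd indices separately, we obtain
$$\sum_mg_m\le2d^2,\qquad g_m\le d^2,\qquad b_{m+2}-b_m\to0.\tag{3.4}$$

(i) Let $p$ be as in Definition 2.1. Then $d\le D$, and $\|u_m-p\|\le D$ by (3.3). Apply Lemma 2.5 to every run and take all the resulting ramps together. Their cost is at most $\sqrt2K_1D$. Their rises satisfy $\Delta_n\le24v_n$ for $n\ge1$ and
$$\Delta_0\le\sum_{m\ge0}2K_1D\,2^{-m}=4K_1D.$$
By (3.1), the residuals are at most four times their envelope. Dividing all ramps by $4K_1$ proves (i) with $K=16K_1$.

(ii) By (2.8), every level in run $m$ is at most $(g_m/\eta)^{1/2}$. For $n=2^{m+2}-1$, Lemma 2.4(a) therefore gives
$$\|x_n-S_nx_n\|+\|e_m-x_n\|\le16(g_m/\eta)^{1/2}.\tag{3.5}$$
By (3.4) and (Z), all weak cluster points of the bounded sequence $\{e_m\}$ lie in $F$. Thus $\liminf_m\|e_m-u\|\ge d$. For fixed $\tau\in(0,1)$,
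$$(1-\tau)\big(\tau\|e_m-u\|^2-b_m-g_m\big)=\varphi_m(\tau)-\varphi_m(1)\le b_{m+2}-b_m.$$
Together with (3.4), this gives $\liminf_mb_m\ge\tau d^2$. Hence $b_m\to d^2$. Every point $x_n$ taken from run $m$ satisfies
$$\|x_n-z\|^2\le\|u_m-z\|^2\le d^2-b_m,$$
and so $x_n\to z$. ∎

We now prove the converse of (i).

**Theorem 3.2.** *Let $C=X$ be an infinite-dimensional Hilbert space, with $q=2$, or more generally the $\ell^q$-sum of a sequence of infinite-dimensional Hilbert spaces $H_k$. Let $\rho\in\mathcal E_q(D,v)$. For every $\kappa$-method there is a $(D,v)$-family on which*
$$\|x_n-S_nx_n\|\ge\frac{\rho_n}{13\kappa}\qquad\text{for all }n\ge1.$$
*For this family, (2.2) holds on all of $X$, the mappings $S_n$ converge uniformly, and (1.3) holds.*

*Proof.* An infinite-dimensional Hilbert space is such a sum with $q=2$. By translation we may assume that $u=0$. Write $x^k$ for the component of $x$ in $H_k$.

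Take a collection of ramps that exhibits $\rho$ as an element of $\mathcal E_q(D,v)$. For the $k$th ramp, consider the mappings of Lemma 2.6 with
$$L=L_k:=\kappa\ell_k+1\le2\kappa\ell_k,\qquad h=h_k/(9\kappa).$$
Let $p_k$ be the fixed point given there, and let $R_{k,n}$ be the mapping with $a=a_k(n)/(9\kappa)$. For linear isometries $Q_k:\mathbb R^{2L_k}\to H_k$, to be chosen below, define
$$(S_nx)^k=Q_kR_{k,n}Q_k^*x^k.$$
Components to which no ramp is assigned are set equal to zero, both here and in $p=(Q_kp_k)_k$.

We first check that any choice of isometries gives a family of the required kind. Since $6\sqrt2<9$, we have $\|p_k\|\le\ell_kh_k$, and so $\|p\|\le D$. Each component of $S_n$ is nonexpansive and fixes $p^k$. Hence $S_n$ is a nonexpansive mapping of $X$ into itself and fixes $p$. Lemma 2.6(a) gives $\|S_{n+1}x-S_nx\|\le\Delta_n\le v_n$ for every $x$.

Define $S$ in the same way, with $h_k$ in place of $a_k(n)$. By dominated convergence,
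$$\sup_x\|Sx-S_nx\|^q\le\sum_k(h_k-a_k(n))^q\to0.$$
Lemma 2.6(b) gives $F(S)=\{p\}=\bigcap_nF(S_n)$.

Next we choose the isometries while the method runs, treating all $k$ simultaneously. For each $k$, fix an orthonormal basis $\{\phi_i\}$ of $\mathbb R^{2L_k}$ with $E_i=\operatorname{span}\{\phi_1,\dots,\phi_i\}$ for $i<L_k$. We choose $Q_k\phi_1,Q_k\phi_2,\dots$ in this order, according to the following schedule.

- Before step $s_k$, no vector is chosen.
- During steps $s_k,\dots,t_k$, one vector is chosen at each query, before the answer is given. This uses at most $L_k-1$ vectors.
- After $x_{t_k}$ has been output, all remaining vectors are chosen.

Each new vector is a unit vector of $H_k$. We take it orthogonal to the earlier ones and to the $k$th components of all points queried or output so far, including the current query. Only finitely many conditions are imposed, so this is possible.

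It follows that if exactly $i<L_k$ vectors were chosen before a point $y$ was queried or output, then $Q_k^*y^k\in E_i$, and this vector does not depend on later choices.

We claim that each answer is determined when it is needed. Before step $s_k$, only mappings $S_j$ with $a_k(j)=0$ can be evaluated, and the $k$th component of the answer is $Q_kU0=0$. During steps $s_k,\dots,t_k$, Lemma 2.6(c) shows that this component involves only vectors already chosen. Afterwards $Q_k$ is completely known. The answer belongs to $X$, because its $k$th component has norm at most $\|y^k\|+h_k$. The answers therefore agree with the family finally obtained, and the method produces the same outputs on that family.

Finally, let $n\le t_k$. Then $\xi=Q_k^*x_n^k\in E_{L_k-1}$, and Lemma 2.6(c) yields
$$\|x_n-S_nx_n\|\ge\|\xi-R_{k,n}\xi\|\ge\frac{a_k(n)}{9\sqrt2\,\kappa}\ge\frac{a_k(n)}{13\kappa}.$$
Taking the supremum over $k$ with $t_k\ge n$ completes the proof. ∎

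If strong convergence is not required, one evaluation per step suffices, and the space need not be a Hilbert space.

**Theorem 3.3.** *Let $X$ satisfy (2.1), and let $\{S_n\}$ be a $(D,v)$-family on a closed convex set $C\subset X$. The single run started at time $1$ from $u$ satisfies $\|y_n-S_ny_n\|\le K'\rho_n$ for some $\rho\in\mathcal E_q(D,v)$ and all $n$, where $K'$ depends only on $q$ and $c_0$.*

*Proof.* By (2.8), $g\le D^q/c_0$. Apply Lemma 2.5 with $\sigma=1$ and $\tau=\infty$, and divide the ramps by $2K_1c_0^{-1/q}$. ∎

The space $L^q[0,1]$ has a subspace isometric to the $\ell^q$-sum of copies of $\ell^2$: take a sequence of independent Gaussian variables on each of countably many disjoint intervals. With this subspace as $C$, Theorem 3.2 shows that Theorem 3.3 is sharp in $L^q[0,1]$ for $2\le q<\infty$.

In the following corollaries, lower bounds refer to the spaces of Theorem 3.2, with $C=X$. The first corollary is immediate from Theorems 3.1 and 3.2.

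**Corollary 3.1.** *Let $\Phi:[0,\infty)^{\mathbb N}\to[0,\infty]$ be order preserving. Suppose that some $\kappa$-method on an infinite-dimensional Hilbert space guarantees $\Phi(\{r_n\})\le1$ for all $(D,v)$-families. Then the residuals of (3.1)–(3.2) satisfy*
$$\Phi\big(\{r_n/(13\kappa K)\}\big)\le1$$
*for every $(D,v)$-family on a closed convex subset of any Hilbert space.*

The competing method may be designed for the given $D$, $v$ and $\Phi$, whereas (3.1)–(3.2) uses none of them.

**Corollary 3.2.** *Let $1\le\omega\le q$ and $\nu=\omega(2q-1)/(q+\omega-1)$. On every $(D,v)$-family with $\sum v_n^\omega<\infty$, the methods of Theorems 3.1 and 3.3 satisfy $\sum r_n^\nu<\infty$. In particular, in a Hilbert space, (3.1)–(3.2) satisfies*
$$\sum_{n=1}^\infty\|x_n-S_nx_n\|^{3/2}\le K^{3/2}D\Big(D+\sum_{n\ge1}v_n\Big)^{1/2}.\tag{3.6}$$
*Conversely, there are $D$ and $v$, with $\sum v_n^\omega<\infty$, such that every $\kappa$-method has a $(D,v)$-family satisfying (1.3) on which $\sum r_n^{\nu'}=\infty$ for all $0<\nu'<\nu$.*

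*Proof.* The upper bounds follow from Lemma 2.3. For the converse, put $\zeta=q(2\omega-1)/(q+\omega-1)$ and, for $i\ge1$,
$$h_i=2^{-i},\qquad L_i=\big\lceil h_i^{-(q-\omega)/(q+\omega-1)}\big\rceil,\qquad N_i=\lceil i^{-2}h_i^{-\zeta}\rceil.$$
Each of $(L_ih_i)^q$, $L_i^{1-\omega}h_i^\omega$ and $L_ih_i^\nu$ is comparable to $h_i^\zeta$, uniformly in $i$.

For each $i$, take $N_i$ ramps of length $2L_i$ that reach the height $h_i$ in their first $L_i$ steps by equal increments. Place all the ramps on disjoint time intervals. The cost is finite, and
$$\sum_n\Delta_n^\omega=\sum_iN_iL_i^{1-\omega}h_i^\omega<\infty.$$
On the other hand, for some $c>0$,
$$\sum_n\rho_n^{\nu'}\ge\sum_iN_iL_ih_i^{\nu'}\ge c\sum_ii^{-2}2^{i(\nu-\nu')}=\infty.$$
Apply Theorem 3.2 with $v_n=\Delta_n$ for $n\ge1$ and with $D$ sufficiently large. ∎

Thus the best exponent under (1.2) is $3/2$ in Hilbert space and $2-1/q$ in $L^q$. In Hilbert space, square summable variation gives only the exponent $2$, which holds for arbitrary families.

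**Corollary 3.3.** *In an infinite-dimensional Hilbert space, each expression below is, up to a constant factor, an upper bound for (3.1)–(3.2) and a worst-case lower bound for every $\kappa$-method. The constants depend only on $\kappa$.*

(i) *For the residual $r_n$ over $(D,v)$-families:*
$$\max_{1\le\ell\le n}\min\{D/\ell,\ v_{n-\ell}+\dots+v_{n-1}\}.$$

(ii) *For $\sum_{n\le N}r_n$ over all $(D,v)$-families with $\sum_{n\ge1}v_n\le V$:*
$$D\sqrt{1+\log N}+\min\big\{(D^2VN)^{1/3},\ D\sqrt N\big\}.$$

*Proof.* By Theorems 3.1 and 3.2, it suffices to estimate envelopes.

(i) Consider a ramp with $s\le n\le t$, and put $\ell=n-s+1$. The bounds on the cost and the rises give $a(n)\le\min\{D/\ell,\ v_{n-\ell}+\dots+v_{n-1}\}$. If this value is positive, it is attained by one ramp on $[s,n]$ with increments proportional to the $v_i$.

(ii) For $n\ge1$, split $a_k(n)$ into $a_k(1)$ and $a_k(n)-a_k(1)$. The two resulting collections have envelopes $\rho'$ and $\rho''$ with $\rho\le\rho'+\rho''$. If $a_k(1)>0$, then $\ell_k=t_k$. Hence
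$$\sum_nn(\rho'_n)^2\le\sum_kt_k^2a_k(1)^2\le D^2.$$
Lemma 2.3 gives $\sum(\rho_n'')^{3/2}\le D\sqrt V$ and $\sum(\rho_n'')^2\le D^2$. The upper bound follows from Hölder's inequality.

For the lower bound, let $m=1+\lfloor\log_2N\rfloor$. For $0\le k<m$, take a ramp that is constant on $[1,2^k]$, with height $2^{-k-1}D/\sqrt m$. This collection is allowed even when $V=0$, and $\sum_{n\le N}\rho_n\ge D\sqrt m/4$.

Next let $m=\min\{N,\lfloor(VN/D)^{2/3}\rfloor\}$. If $m=0$, the second term in (ii) is at most $D$, and we are done. Otherwise take $m$ consecutive ramps of length $\lfloor N/m\rfloor$, beginning at time $1$, each jumping at once to the height $D\sqrt m/N$. The cost and $\Delta_0$ are at most $D$, and the total rise is at most $V$. Moreover $\sum_{n\le N}\rho_n\ge D\sqrt m/2$, which has the order of the second term. ∎

For fixed $D,V>0$, the optimal mean residual therefore has order $N^{-2/3}$. We compare this with
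$$x_1=u,\qquad x_{n+1}=\alpha_nu+\beta_nx_n+(1-\alpha_n-\beta_n)S_nx_n.\tag{3.7}$$
This scheme contains (1.1) and Mann's iteration. It is also (1.4) with $B=0$, $A=I$, $\gamma=1$ and $f\equiv u$.

**Proposition 3.1.** *Let $\alpha_n,\beta_n\ge0$, with $\alpha_n+\beta_n\le1$, be preassigned, and let $N=m^2$ for a positive integer $m$. There is a $(1,v)$-family in a Euclidean space, satisfying $\sum_{n\ge1}v_n\le1$ and (1.3), on which (3.7) has $\sum_{n\le N}r_n\ge\sqrt N/16$.*

*Proof.* If $\sum_{n<N}\alpha_n\ge m/16$, take $C=[0,1]$, $u=1$ and $S_n=0$. Then $r_{n+1}\ge\alpha_n$, and the assertion follows.

Otherwise divide $\{1,\dots,N\}$ into $m$ consecutive blocks of length $m$. Call a block good if the numbers $\alpha_n$, with $n<N$ in that block, add up to at most $1/8$. At least half of the blocks are good.

Put $d=m^{-1/2}$, $C=\{x\in\mathbb C^m:|x^k|\le d\text{ for all }k\}$ and $u=(d,\dots,d)$. Choose $\zeta\in\mathbb C$ with $|\zeta|=1$ and $|1-\zeta|=d$. Let $S_n$ leave the $k$th coordinate unchanged before block $k$, and multiply it by $\zeta$ from the first index of that block on. The total variation is at most $md^2=1$, and $F(S)=\bigcap_nF(S_n)=\{0\}$.

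At the start of block $k$ we have $x_n^k=d$. During that block, with $\theta=1-\alpha_n-\beta_n$,
$$x_{n+1}^k=(1-\theta+\theta\zeta)x_n^k+\alpha_n(d-x_n^k),\qquad|1-\theta+\theta\zeta|^2=1-\frac{\theta(1-\theta)}m.$$
Hence $|x_{n+1}^k|\ge|x_n^k|-d/(4m)-2\alpha_nd$. Throughout a good block we therefore have $|x_n^k|\ge d/2$, and so $r_n\ge1/(2m)$. Summing over the good blocks gives at least $m/4$. ∎

Finally we return to the problem of [20]. We join the runs by hybrid steepest descent steps, as in [14, 21].

**Theorem 3.4.** *Let $C$ be a closed convex subset of a real Hilbert space $H\neq\{0\}$, and let $u\in C$. Let $B:C\to H$ be $\alpha$-inverse-strongly monotone, and let $S_n:C\to C$ be nonexpansive mappings satisfying (Z), with*
$$F:=\bigcap_nF(S_n)\cap VI(B,C)\ne\emptyset.$$
*Let $f:C\to C$ be a contraction with coefficient $\beta\in(0,1)$. Let $A$ be a bounded linear operator on $H$ with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and let $0<\gamma<\bar\gamma/\beta$. Fix $\lambda\in(0,2\alpha)$ and put*
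$$G=A-\gamma f,\qquad\mu=\bar\gamma-\gamma\beta,\qquad\Lambda=\|A\|+\gamma\beta,\qquad T_n=S_nP_C(I-\lambda B).$$
*Let $\{\alpha_m\}\subset(0,\mu/\Lambda^2]$ be nonincreasing, with $\alpha_m\to0$ and $\sum\alpha_m=\infty$. Define $\{x_n\}$ by (3.1), using runs for $\{T_n\}$, with*
$$u_0=u_1=u,\qquad u_{m+2}=P_C(e_m-\alpha_mGe_m).$$
*Then $\{x_n\}$ converges strongly to the solution $z\in F$ of (1.5). If (1.2) holds, then also*
$$\sum_{n\le N}\|x_n-T_nx_n\|^{3/2}=O\Big(\Big(1+\sum_{2^m\le N}\alpha_m\Big)^{1/2}\Big).\tag{3.8}$$

*Proof.* The mapping $P=P_C(I-\lambda B)$ is nonexpansive, and $F(P)=VI(B,C)$. Let $p\in F$, $x\in C$ and $\xi=\lambda(Bx-Bp)$. Inverse-strong monotonicity and the firm nonexpansiveness of $P_C$ give
$$\begin{aligned}\|Px-p\|^2&\le\|x-p\|^2-\Big(\frac{2\alpha}\lambda-1\Big)\|\xi\|^2-\|x-Px-\xi\|^2\\&\le\|x-p\|^2-\Big(1-\frac\lambda{2\alpha}\Big)\|x-Px\|^2.\end{aligned}$$
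Suppose that $\{w_n\}\subset C$ is bounded and $w_n-T_nw_n\to0$. Since $\|w_n-p\|\le\|w_n-T_nw_n\|+\|Pw_n-p\|$, we obtain $w_n-Pw_n\to0$, and then $w_n-S_nw_n\to0$. By (Z) and Lemma 2.1, the weak cluster points of $\{w_n\}$ lie in $F$. Thus $\bigcap_nF(T_n)=F$, and $\{T_n\}$ satisfies (Z).

The mapping $G$ is $\mu$-strongly monotone and $\Lambda$-Lipschitz. Hence (1.5) has a unique solution $z$, and $I-\alpha_mG$ has Lipschitz constant at most $1-\mu\alpha_m/2$. By (2.8),
$$\|u_{m+2}-z\|\le(1-\mu\alpha_m/2)\|u_m-z\|+\alpha_m\|Gz\|.$$
So all runs stay within distance $R=\max\{1,\|u-z\|,2\|Gz\|/\mu\}$ of $z$.

Put $s_m=\|u_m-z\|^2$ and $t_m=2\langle Gz,z-e_m\rangle+\alpha_m\|Ge_m\|^2$. The sequence $\{t_m\}$ is bounded. Strong monotonicity gives
$$s_{m+2}\le\|e_m-z-\alpha_mGe_m\|^2\le(1-\mu\alpha_m)\|e_m-z\|^2+\alpha_mt_m.$$
Since $\|e_m-z\|^2\le s_m-g_m$, it follows that
$$s_{m+2}\le(1-\mu\alpha_m)s_m+\alpha_mt_m,\qquad s_{m+2}\le s_m-g_m+\alpha_mt_m.\tag{3.9}$$

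Suppose that $g_m\to0$ along a subsequence. By (3.5), applied to $\{T_n\}$, and (Z), the weak cluster points of $\{e_m\}$ along it lie in $F$. By (1.5), $\limsup t_m\le0$ along it. Since $\{\alpha_m\}$ is nonincreasing, its sums over even and over odd indices both diverge. Lemma 2.2, applied to each parity, gives $s_m\to0$. The points of run $m$ lie within $\sqrt{s_m}$ of $z$, so $x_n\to z$.

Now assume (1.2). The mapping $P$ leaves $\{x\in C:\|x-z\|\le R\}$ invariant. On this set, $\{T_n\}$ therefore satisfies (2.2) with $V=\sum_{n\ge1}v_n<\infty$. Apply Lemma 2.5 to the runs with $2^m\le N$. Since $g_m\le R^2$, the resulting ramps have total rise at most $4K_1R+24V$. By (3.9), their squared cost is at most
$$K_1^2\sum_{2^m\le N}g_m\le K_1^2\Big(2R^2+\sup_m|t_m|\sum_{2^m\le N}\alpha_m\Big).$$
Lemma 2.3, with $q=2$ and $\omega=1$, proves (3.8). ∎

**Remark 3.1.** The sum in (3.8) can be made to diverge as slowly as desired. If the point sought is $P_Fu$, the first part of the proof allows us to apply Theorem 3.1 to $\{T_n\}$. We then obtain strong convergence together with (3.6) for $\{T_n\}$, with no additional factor.

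**Remark 3.2.** Our estimates concern the residual of the current mapping, which in Theorem 3.4 is the composition $T_n$. When $v$ is summable, the iterates of Theorem 3.1 also satisfy $\|x_n-Sx_n\|\le r_n+\sum_{i\ge n}v_i$ for the limit mapping $S$. The lower bounds are proved for deterministic methods only. The constant $K$ obtained above is about $10^7$, and we have not tried to reduce it.
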